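\documentclass[preprint,12pt]{elsarticle}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Jordan structure modulo the degree and the existence of matrix solvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the Jordan structure of a regular complex matrix polynomial of degree $\ell$ guarantees a solvent. For each finite eigenvalue and each $j\geq3$, count the Jordan blocks of size at least $j$ and take the distance from this count to the nearest multiple of $\ell$. Let $\delta$ be the sum of these distances and of the multiplicity of the infinite eigenvalue. We prove that if $\delta<\ell$, then a solvent exists and $\ell-\delta$ monic linear factors can be split off, however long the Jordan chains are. The proof rests on a min-max formula for the rank of invariant pairs, which also characterizes the Jordan forms of the solvents.

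We then prove converses for monic polynomials. For size and degree at least two, a determinant with root multiplicities $m_i$ guarantees a solvent if and only if $\sum_i\max(m_i-2,0)<\ell$. For quadratics of unrestricted size, the parities of the above counts guarantee a solvent if and only if at most one count is odd. The corresponding statement modulo $\ell$ holds in higher degree when no eigenvalue contributes more than $\ell/2$ to $\delta$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Solvents are the matrix counterpart of the roots of a polynomial. Given an $n\times n$ complex matrix polynomial $P(\lambda)=\sum_{j=0}^{\ell}A_j\lambda^j$, a solvent is a matrix $S\in\CC^{n\times n}$ such that
$$
P(S):=\sum_{j=0}^{\ell}A_jS^j=0,
$$
or, equivalently, such that $\lambda I-S$ is a right factor of $P(\lambda)$. The fundamental theorem of algebra fails for this equation even when $A_\ell=I$: a nonzero nilpotent $2\times2$ matrix has no square root.

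Barkatou, Boito and Segura Ugalde \cite{BBS} compute solvents from invariant pairs \cite{BK}, that is, from solutions of $P(X,J):=\sum_jA_jXJ^j=0$. If $X$ is square and invertible, then $XJX^{-1}$ is a solvent. They also ask how the solvents of $P(\lambda)$ are related to those of an equivalent triangular polynomial, and give a partial answer under a similar invertibility assumption. Equivalence preserves only the Jordan structure, so one is led to the following question.

Which Jordan structures guarantee a solvent? The description of solvents through Jordan chains goes back to Roth \cite{Roth} and is developed in \cite{DTW,GLR,HK,Pereira,CP}. Kazimirskii \cite{Kaz} characterizes the existence of a monic divisor with a given Smith form through a matrix that contains indeterminates; see also \cite[Thm.~5.16]{Shch}. These criteria involve the chains themselves. As for conditions on the lengths of the chains alone, a monic polynomial is a product of linear factors if its Jordan blocks have size one \cite{MM,GLR} or, by a theorem of Krupnik \cite{Kr91,Kr92}, size at most two. Further factorizable classes are studied by Shavarovskii \cite{Sha}. We recall that a single block of size three is also allowed in this line of work, and claim no novelty for that case. For the special equation $S^\ell=B$, long chains are well understood, and solvability depends on how the blocks of $B$ fall into groups of $\ell$ \cite{CL,Psa}.

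Here we show that counting modulo $\ell$ also governs the general equation. Let $g_j(\mu)$ be the number of Jordan blocks of size at least $j$ at the eigenvalue $\mu$, and set
\begin{equation}\label{eq_delta}
\delta(P)=\bigl(\ell n-\deg\det P\bigr)+\sum_{\mu\in\CC}\ \sum_{j\geq3}\operatorname{dist}\bigl(g_j(\mu),\ell\ZZ\bigr).
\end{equation}
Our main result states that every regular $P(\lambda)$ with $\delta=\delta(P)<\ell$ has a factorization
\begin{equation}\label{eq_factor}
P(\lambda)=P_0(\lambda)(\lambda I-S_1)\cdots(\lambda I-S_{\ell-\delta}),\qquad \deg P_0=\delta.
\end{equation}
In particular it has a solvent. Krupnik's theorem is the monic case in which all the $g_j(\mu)$ in \eqref{eq_delta} vanish, whereas \eqref{eq_factor} allows any number of arbitrarily long chains.

An individual polynomial may have solvents although $\delta\geq\ell$. However, for monic polynomials of size and degree at least two, the threshold is exact in three senses.
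\begin{itemize}
\item All polynomials with a given determinant $\prod_i(\lambda-\mu_i)^{m_i}$ have a solvent if and only if $\sum_i\max(m_i-2,0)<\ell$.
\item All quadratics, of all sizes, with given parities of the $g_j(\mu)$, $j\geq3$, have a solvent if and only if at most one of these numbers is odd.
\item In any degree, suppose the residues of the $g_j(\mu)$, $j\geq3$, modulo $\ell$ are given and no eigenvalue contributes more than $\ell/2$ to \eqref{eq_delta}. All polynomials, of all sizes, with these residues have a solvent if and only if $\delta<\ell$.
\end{itemize}

We proceed in the following order. Section \ref{sec_prelim} fixes the notation. Section \ref{sec_rank} determines the largest rank of $X$ among the solutions of $P(X,J)=0$ (Theorem \ref{thm_rank}). The factorization \eqref{eq_factor} is Theorem \ref{thm_main} in Section \ref{sec_exist}. The converses are Theorems \ref{thm_det} and \ref{thm_res} in Section \ref{sec_converse}, and Section \ref{sec_triang} returns to triangularization.

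\section{Matrix polynomials and their Jordan structure}\label{sec_prelim}

Throughout, $P(\lambda)$ has size $n\times n$ and degree $\ell\geq1$, and it is \emph{regular}: $\det P(\lambda)\not\equiv0$. It is \emph{monic} if $A_\ell=I$. An elementary divisor $(\lambda-\mu)^m$ in the Smith form of $P(\lambda)$ is called a \emph{Jordan block} of size $m$ at $\mu$. The counts $g_1(\mu)\geq g_2(\mu)\geq\cdots$ are the \emph{Weyr numbers} at $\mu$.

\begin{definition}
For an integer $g$, let $\|g\|=\operatorname{dist}(g,\ell\ZZ)$. We write
$$
m_\infty=\ell n-\deg\det P,\qquad \delta_\mu=\sum_{j\geq3}\|g_j(\mu)\|,\qquad \delta(P)=m_\infty+\sum_\mu\delta_\mu .
$$
\end{definition}

We use the classical description of Jordan chains through differential equations \cite{GLR}. Let $V$ be the space of smooth functions $u:\mathbb{R}\to\CC^n$ with $\sum_jA_ju^{(j)}=0$, and define
$$
D:V\to V,\quad Du=u',\qquad\qquad C:V\to\CC^n,\quad Cu=u(0).
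$$
The following facts are standard.

\begin{lemma}\label{lem_model}
\begin{enumerate}
\item[(a)] The Jordan blocks of $D$ are those of $P(\lambda)$. In particular, $\dim V=\ell n-m_\infty$.
\item[(b)] Every $D$-invariant subspace $U$ satisfies $\dim U\leq\ell\dim CU$.
\item[(c)] $P(X,J)=0$ if and only if $X=C\Phi$ for a linear map $\Phi$ into $V$ with $D\Phi=\Phi J$.
\item[(d)] Solvents correspond to the $D$-invariant subspaces $L$ that $C$ maps bijectively onto $\CC^n$, through $S=(C|_L)D(C|_L)^{-1}$. Writing $P(\lambda)=P_1(\lambda)(\lambda I-S)$, the Jordan blocks of $P_1(\lambda)$ are those of $D$ on $V/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unimodular polynomials in $d/dt$ are invertible operators, so the Smith form reduces (a) to scalar equations. It also shows that $V$ consists of exponential polynomials.

If $u\in V$ and $u(0)=\cdots=u^{(\ell-1)}(0)=0$, the Laplace transform satisfies $P(z)\hat u(z)=0$, so $u=0$. Hence $u\mapsto(Cu,CDu,\ldots,CD^{\ell-1}u)$ embeds $U$ in $(CU)^\ell$, which proves (b).

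For (c), use $\sum_jA_jCD^j=0$ in one direction and $\Phi c=Xe^{tJ}c$ in the other. Taking $X=I$ gives the correspondence in (d), with $L=\{e^{tS}c:c\in\CC^n\}$. Finally, $u\mapsto u'-Su$ commutes with differentiation, has kernel $L$, and maps $V$ into the solution space of $P_1$. It is onto by a dimension count.
\end{proof}

\section{The rank of an invariant pair}\label{sec_rank}

Rado's theorem \cite{Rado} tells us when one can pick a vector from each of several subspaces so that the chosen vectors are independent. We need a version in which each choice produces a whole Jordan chain.

For $i=1,\ldots,s$, let $\mu_i\in\CC$ and $N_i=D-\mu_iI$, and let $M_i\subseteq V$ be an invariant subspace with $N_i^{k_i}M_i=0$. The $\mu_i$ need not be distinct. Given $v=(v_1,\ldots,v_s)$ with $v_i\in M_i$, put
$$
x_{i,p}=CN_i^{k_i-p}v_i\quad(1\leq p\leq k_i),\qquad M_{i,p}=N_i^{k_i-p}M_i\quad(0\leq p\leq k_i).
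$$
Call $v$ \emph{generic} if every subfamily of the $x_{i,p}$ has the largest rank that it attains as $v$ varies. The generic $v$ form a nonempty Zariski open set.

\begin{lemma}\label{lem_rado}
If $v$ is generic and $0\leq q_i\leq k_i$, then
\begin{equation}\label{eq_rado}
\rk\{x_{i,p}:p\leq q_i\}=\min_{0\leq p_i\leq q_i}\Bigl(\dim\sum_iCM_{i,p_i}+\sum_i(q_i-p_i)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $x_{i,p}\in CM_{i,p_i}$ for $p\leq p_i$, the left side is at most the right side.

Let $K$ be the space of linear relations $c=(c_{i,p})$ among the vectors on the left. Let $p_i$ be the largest $p$ such that $c_{i,p}\neq0$ for some $c\in K$, with $p_i=0$ if there is none. Let $X(v)$ be the matrix with columns $x_{i,p}$, $p\leq p_i$, and let $R$ be its range. Its kernel is $K$, so $\dim R=\sum_ip_i-\dim K$.

The matrix $X(v)$ is linear in $v$ and has maximal rank. By an argument of Flanders \cite{Fl}, this implies $X(w)K\subseteq R$ for every $w$. Indeed, suppose $c\in K$ and $X(w)c\notin R$. For small $\tau\neq0$, the range of $X(v+\tau w)$ contains $X(w)c$ and a small perturbation of a basis of $R$, so its dimension exceeds $\dim R$.

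Fix $i$ with $p_i>0$, take $c\in K$ with $c_{i,p_i}\neq0$, and let $w$ have $w_i$ as its only nonzero component. Then
$$
X(w)c=C\varphi(N_i)N_i^{k_i-p_i}w_i,\qquad\varphi(z)=\sum_{p\leq p_i}c_{i,p}z^{p_i-p}.
$$
As $\varphi(0)\neq0$, the operator $\varphi(N_i)$ is invertible on $M_{i,p_i}$. Therefore $CM_{i,p_i}\subseteq R$. For these $p_i$, the expression on the right of \eqref{eq_rado} is at most $\sum_iq_i-\dim K$, which is the left side.
\end{proof}

Let $J_k(\mu)$ be the upper triangular Jordan block of size $k$. Denote by $W_{k,p}(\mu)\subseteq\CC^n$ the space of $p$-th columns of the solutions of the linear system $P(X,J_k(\mu))=0$, and set $W_{k,0}(\mu)=0$.

\begin{theorem}\label{thm_rank}
Let $P(\lambda)$ be regular and $J=\diag(J_{k_1}(\mu_1),\ldots,J_{k_s}(\mu_s))$. Then
$$
\max_{P(X,J)=0}\rk X=\min_{0\leq p_i\leq k_i}\Bigl(\dim\sum_iW_{k_i,p_i}(\mu_i)+\sum_i(k_i-p_i)\Bigr).
$$
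In particular, if $\sum_ik_i=n$, then $P(\lambda)$ has a solvent similar to $J$ if and only if
$$
\dim\sum_iW_{k_i,p_i}(\mu_i)\geq\sum_ip_i\qquad\text{whenever }0\leq p_i\leq k_i .
$$
\end{theorem}

\begin{proof}
Take $M_i=\ker N_i^{k_i}$. By Lemma \ref{lem_model}(c), the solutions $X$ are exactly the matrices with columns $x_{i,p}$, and $W_{k_i,p}(\mu_i)=CM_{i,p}$. Apply Lemma \ref{lem_rado}.
\end{proof}

\section{Existence of solvents}\label{sec_exist}

To obtain a solvent from the Jordan structure alone, we have to select its Jordan form. We draw one generic chain from each group of $\ell$ blocks. This fixes the length of each chain up to its last two vectors, and the remaining choice is made by matroid intersection.

\begin{theorem}[Edmonds \cite{Ed}]\label{thm_edmonds}
For two matroids on a finite set $\mathcal G$ with rank functions $r_1$ and $r_2$, the largest size of a common independent set is
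$\min_{I\subseteq\mathcal G}\bigl(r_1(I)+r_2(\mathcal G\setminus I)\bigr)$.
\end{theorem}

\begin{theorem}\label{thm_main}
Let $P(\lambda)$ be regular of degree $\ell$, with $\delta=\delta(P)<\ell$. Then
$$
P(\lambda)=P_0(\lambda)(\lambda I-S_1)\cdots(\lambda I-S_{\ell-\delta})
$$
for some matrices $S_i$ and a matrix polynomial $P_0(\lambda)$ of degree $\delta$. In particular, $P(\lambda)$ has a solvent.
\end{theorem}

\begin{proof}
\emph{Step 1: grouping the blocks.} Fix a Jordan basis of $V$. At each eigenvalue, list the blocks of size at least two in order of decreasing size and cut the list into groups of $\ell$, the last group being possibly smaller. Each block of size one forms a group by itself. We identify a group $G$ with the invariant subspace it spans, so that $V=\bigoplus G$.

For a group $G$ at the eigenvalue $\mu$, let $N=D-\mu I$, let $h_j$ be its Weyr numbers, and put $w=w_G=h_1\leq\ell$. If $G$ is a block of size one, set $k=k_G=1$. Otherwise $h_1=h_2=w$, and we let $k$ be the largest $j\geq3$ with $h_j>\ell/2$, or $k=2$ if there is none. Define
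$$
a_G=\sum_{3\leq j\leq k}(\ell-h_j),\quad b_G=\sum_{j>k}h_j,\quad a=\sum_Ga_G,\quad b=m_\infty+\sum_Gb_G .
$$
Then $a_G+b_G=\sum_{j\geq3}\|h_j\|$. For fixed $\mu$ and $j\geq3$, at most one group has $0<h_j<\ell$, and for that group $h_j\equiv g_j(\mu)\pmod\ell$. Hence
$$
a+b=\delta<\ell .
$$

\emph{Step 2: a rank inequality.} Let $M_G=G\cap\ker N^k$ and choose a generic family $v_G\in M_G$. If $k\geq3$, then $h_k>h_{k+1}$, so $G$ has a block of size exactly $k$. In that case we also require $v_G$ to have a nonzero coordinate on the last vector of such a block. This is one more nonempty Zariski open condition.

Give the index $(G,p)$, $1\leq p\leq k$, the weight
$$
\omega(G,p)=\ell\quad\text{if }p\leq k-2,\qquad\omega(G,p)=w\quad\text{if }p\geq k-1 .
$$
We have $\dim M_{G,p}=\sum_{q\leq p}h_{k+1-q}$. The differences $\omega(G,q)-h_{k+1-q}$ are nonnegative and add up to $a_G$. Therefore
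\begin{equation}\label{eq_dimM}
\dim M_{G,p}\geq\sum_{q\leq p}\omega(G,q)-a_G ,
\end{equation}
and the total weight of all indices is $\sum_G(\dim G+a_G-b_G)=\ell n+a-b$.

Call a set $\Sigma$ of indices \emph{closed} if it contains $(G,p-1)$ whenever it contains $(G,p)$ with $p>1$. Write $\rk\Sigma$ for the rank of the corresponding vectors $x_{G,p}$, and $\omega(\Sigma)$ for the sum of the weights. If $\Sigma$ is closed, Lemma \ref{lem_rado} provides a closed subset $\Sigma'=\{(G,p):p\leq p_G\}$ with
$$
\rk\Sigma=\dim C\Bigl(\bigoplus_GM_{G,p_G}\Bigr)+|\Sigma\setminus\Sigma'| .
$$
By Lemma \ref{lem_model}(b) and \eqref{eq_dimM}, the first term is at least $(\omega(\Sigma')-a)/\ell$. No weight exceeds $\ell$, so
\begin{equation}\label{eq_key}
\ell\rk\Sigma\geq\omega(\Sigma)-a\qquad\text{for every closed }\Sigma .
\end{equation}

\emph{Step 3: choosing the lengths.} Let $F$ be the set of indices of weight $\ell$. It is closed, and since $a<\ell$, inequality \eqref{eq_key} gives $\rk F=|F|$.

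Let $\mathcal G$ be the set of groups with $k_G\geq2$ and $w_G<\ell$. For $I\subseteq\mathcal G$ put
$$
I'=\{(G,k_G-1):G\in I\},\quad I''=\{(G,k_G):G\in I\},\quad w(I)=\sum_{G\in I}w_G .
$$
Let $E$ be the set of all indices outside $\mathcal G''$, and let $e=\rk E$. The functions
$$
r_1(I)=\rk(F\cup I')-|F|,\qquad r_2(I)=\rk(E\cup I'')-e
$$
are rank functions of linear matroids on $\mathcal G$. The sets $F\cup I'$ and $E\cup(\mathcal G\setminus I)''$ are closed, with weights $\ell|F|+w(I)$ and $\ell n+a-b-w(I)$. So \eqref{eq_key} yields
$$
\ell\,r_1(I)\geq w(I)-a,\qquad\ell\,r_2(\mathcal G\setminus I)\geq\ell(n-e)-b-w(I).
$$
Adding these inequalities and using $a+b<\ell$, we obtain $r_1(I)+r_2(\mathcal G\setminus I)\geq n-e$.

By Theorem \ref{thm_edmonds}, there is a common independent set $I$ of size $n-e$. Extend $F\cup I'$ to a maximal independent subset of $E$, and add $I''$. The resulting set $\Sigma$ indexes a basis of $\CC^n$. It is closed, because the predecessor of any of its elements lies in $F\cup I'$. Hence the vectors $N^{k-p}v_G$, $(G,p)\in\Sigma$, span an invariant subspace $L=\bigoplus L_G$, with $L_G\subseteq G$, that $C$ maps bijectively onto $\CC^n$. Lemma \ref{lem_model}(d) gives a solvent $S$ and a factorization $P(\lambda)=P_1(\lambda)(\lambda I-S)$.

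\emph{Step 4: the quotient.} Suppose $\ell\geq2$. We claim that $\delta(P_1)\leq\delta(P)$, where $\delta(P_1)$ is computed modulo $\ell-1$. The number $m_\infty$ is unchanged. Let $h'_j$ be the Weyr numbers of $G/L_G$.

If $k\leq2$, then $\sum_{j\geq3}h_j'\leq b_G$, since passing to a quotient does not increase $h_j=\dim N^{j-1}G/N^jG$. If $k\geq3$, the chain generated by $v_G$ can replace a block of size $k$ in the Jordan basis of $G$, and $L_G$ is spanned by at least its first $k-2$ vectors. So $h'_j=h_j-1$ for $3\leq j\leq k$, and $h_j'=h_j$ for $j>k$. In both cases
$$
\sum_{j\geq3}\operatorname{dist}\bigl(h'_j,(\ell-1)\ZZ\bigr)\leq a_G+b_G .
$$
The claim follows from Lemma \ref{lem_model}(d) and the triangle inequality. We can therefore repeat Steps 1--3 until the degree of the quotient has dropped to $\delta$.
\end{proof}

\begin{corollary}\label{cor_split}
A monic matrix polynomial with $\delta(P)\leq1$ is a product of monic linear factors. This holds in particular if every elementary divisor of degree at least three occurs a multiple of $\ell$ times.
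\end{corollary}

\begin{example}
Consider any monic $12\times12$ quadratic with elementary divisors
$$
\lambda^7,\quad\lambda^7,\quad(\lambda-1)^5,\quad(\lambda-1)^4,\quad\lambda-2 .
$$
The only odd Weyr number of index at least three is $g_5(1)=1$. So $\delta=1$, and a solvent exists whatever the Jordan chains are.
\end{example}

\begin{remark}
The proof is constructive. Given a Jordan basis, it needs one generic choice of vectors and one linear matroid intersection for each factor.
\end{remark}

\section{Matrix polynomials without solvents}\label{sec_converse}

Can the bound $\delta<\ell$ be relaxed? For the term $m_\infty$ it cannot: if $q(\lambda)$ has $\ell$ simple roots, then $\diag(1,q(\lambda))$ has $\delta=m_\infty=\ell$ and no solvent. In the rest of this section all polynomials are monic and $\ell\geq2$.

\subsection{A block triangular construction}

Matrices $C$ and $D$, of sizes $n\times\ell n$ and $\ell n\times\ell n$, form a \emph{standard pair} if the matrix $\mathcal O$ with block rows $C,CD,\ldots,CD^{\ell-1}$ is invertible. The formula $[A_0\ \cdots\ A_{\ell-1}]=-CD^\ell\mathcal O^{-1}$ then defines a monic polynomial, and $v\mapsto Ce^{tD}v$ identifies $(C,D)$ with the pair of Section \ref{sec_prelim}.

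\begin{theorem}[{\cite[Thm.~1.7]{GLR}}]\label{thm_inverse}
A matrix $D$ of size $\ell n\times\ell n$ belongs to a standard pair if and only if each of its eigenvalues has geometric multiplicity at most $n$.
\end{theorem}

Let $D$ be a Jordan matrix with basis $\mathcal B$. Each chain of $\mathcal B$ is ordered starting from its eigenvector. A subset of $\mathcal B$ is \emph{lower} if it consists of initial segments of chains, and \emph{upper} if its complement is lower. For an invariant subspace $L$, a lower set $T$ and an upper set $Q$, define
$$
\Delta(T)=\ell\dim(L\cap\operatorname{span}T)-|T|,\qquad\nabla(Q)=\ell\dim\pi_QL-|Q|,
$$
where $\pi_Q$ is the coordinate projection onto $\operatorname{span}Q$. The subspace $L$ is the direct sum of its components at the different eigenvalues. Hence $\Delta$ and $\nabla$ are additive over sets that involve disjoint sets of eigenvalues.

\begin{lemma}\label{lem_classes}
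Let $\mathcal B$ be partitioned into classes $K_1,\ldots,K_r$ such that each $K_1\cup\cdots\cup K_i$ is lower. Let $D_i$ be the principal submatrix of $D$ on $K_i$, and suppose that $(C_i,D_i)$ is a standard pair for each $i$. Then $C=\diag(C_1,\ldots,C_r)$ and $D$ form a standard pair. If $L$ corresponds to a solvent of the associated polynomial, then
\begin{equation}\label{eq_tests}
\Delta(T)\leq0\leq\nabla(Q)
\end{equation}
for all lower sets $T$ and upper sets $Q$ that are unions of classes.
\end{lemma}

\begin{proof}
Each $CD^j$ is block upper triangular. After a permutation of rows, so is $\mathcal O$, and its diagonal blocks are invertible. The map $C$ is injective on $L$ and sends $\operatorname{span}T$ into a space of dimension $|T|/\ell$, so $\Delta(T)\leq0$. Since $\ell\dim L=|\mathcal B|$, we have $\nabla(Q)=-\Delta(\mathcal B\setminus Q)\geq0$.
\end{proof}

\subsection{Prescribed determinant}

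\begin{theorem}\label{thm_det}
Let $n,\ell\geq2$, and let $d(\lambda)=\prod_i(\lambda-\mu_i)^{m_i}$ have degree $\ell n$, with distinct $\mu_i$. Every monic $n\times n$ polynomial of degree $\ell$ with determinant $d(\lambda)$ has a solvent if and only if
\begin{equation}\label{eq_det}
\sum_i\max(m_i-2,0)<\ell .
\end{equation}
If \eqref{eq_det} fails, a counterexample exists with Smith form $\diag(1,\ldots,1,d(\lambda))$.
\end{theorem}

\begin{proof}
We have $\delta_{\mu_i}\leq\sum_{j\geq3}g_j(\mu_i)\leq\max(m_i-2,0)$, so \eqref{eq_det} is sufficient by Theorem \ref{thm_main}.

Suppose that \eqref{eq_det} fails, and let $D$ have one chain of length $m_i$ for each $\mu_i$. Choose an upper set $H$ of $\ell$ vectors, each in position at least three of its chain. After renumbering, we may assume that $H$ meets exactly the chains $1,\ldots,s$, with $s\leq\ell$, and contains all but the first two vectors of the chains $1,\ldots,s-1$. For $i\leq s$, let $\Pi_i$ be the pair formed by the first two vectors of chain $i$. Let $R$ be the set of the $\ell(n-1)-2s$ remaining vectors.

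It suffices to apply Lemma \ref{lem_classes} with $H$ as last class, in such a way that $C$ has rank at most one on each $\Pi_i$. Indeed, every invariant subspace $L$ is spanned by a lower set. If $C$ is injective on $L$, this set contains no $\Pi_i$, so it does not meet $H$, and $CL\neq\CC^n$.

List the vectors outside $H$ as $\Pi_s,\Pi_1,\ldots,\Pi_{s-1},R$, respecting the order within each chain, and cut the list into classes of size $\ell$. By Theorem \ref{thm_inverse}, each class, including $H$, has a standard pair whose matrix $C_i$ is a single row. So we are done if no cut splits a pair, as happens when $\ell$ is even.

If $\ell$ is odd, then whenever a pair would be split we move the first unused vector of $R$ in front of it. Initial segments remain lower, because $\Pi_s$ comes first. This takes no vector if $2s<\ell$. It takes one if $\ell<2s<2\ell$, and then $|R|>0$ because $\ell\nmid2s$. It takes two if $s=\ell$, and then $|R|=\ell(n-3)$.

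The only case left is $n=3$ with $s=\ell$ odd. Here we put all the pairs in a single class. Split $\{1,\ldots,\ell-1\}$ into halves $I_1$ and $I_2$. Let $C_1$ send the second vector of each $\Pi_i$ to zero and the first to $z_i\in\CC^2$, where
$$
z_i=e_1\ \ (i\in I_1),\qquad z_i=e_2\ \ (i\in I_2),\qquad z_\ell=e_1+e_2 .
$$
A left null vector of the corresponding matrix $\mathcal O$ is a row $q(\lambda)$ of two polynomials of degree less than $\ell$ such that $q(\lambda)z_i$ has a double zero at $\mu_i$ for all $i$. The conditions for $i<\ell$ give $q=(c_1\varphi_1^2,c_2\varphi_2^2)$, where $\varphi_r=\prod_{i\in I_r}(\lambda-\mu_i)$. The condition at $\mu_\ell$ then forces $c_1=c_2=0$ unless
$$
\sum_{i\in I_1}\frac1{\mu_\ell-\mu_i}=\sum_{i\in I_2}\frac1{\mu_\ell-\mu_i}.
$$
If this equality holds, exchanging an element of $I_1$ with one of $I_2$ destroys it. So we obtain a standard pair with the required property.
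\end{proof}

\subsection{Prescribed residues}

We now turn to eigenvalues with several long chains.

\begin{definition}
A \emph{pattern} is a finitely supported function $\rho:\CC\times\{3,4,\ldots\}\to\ZZ/\ell\ZZ$. A monic polynomial of degree $\ell$, or a Jordan matrix, has pattern $\rho$ if $g_j(\mu)\equiv\rho(\mu,j)$ for all $\mu$ and all $j\geq3$. The pattern \emph{forces a solvent} if every monic polynomial of degree $\ell$ with that pattern, of any size, has a solvent.
\end{definition}

The numbers $\delta_\mu$ and $\delta=\sum_\mu\delta_\mu$ depend only on the pattern.

\begin{theorem}\label{thm_res}
Suppose that $\ell=2$, or that $\delta_\mu\leq\ell/2$ for every $\mu$. Then the pattern forces a solvent if and only if $\delta<\ell$.
\end{theorem}

The proof adds blocks that do not change the pattern, and uses them to impose contradictory inequalities on $L$. A \emph{bundle} $(X,Y)$ of size $r$ consists of $r$ chains of length two, each at its own new eigenvalue. Here $X$ is the set of first vectors and $Y$ the set of second vectors. If an invariant subspace contains $z$ vectors of $X$ and $z'$ vectors of $Y$, then $z'\leq z$, so
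\begin{equation}\label{eq_bundle}
\nabla(Y)=\ell z'-r\leq\ell z-r=\Delta(X).
\end{equation}
Our first lemma removes the restriction on geometric multiplicities in Theorem \ref{thm_inverse}.

\begin{lemma}\label{lem_impose}
Let $D_0$ be a Jordan matrix. Let $\mathcal T$ be a family of lower sets and $\mathcal Q$ a family of upper sets, all of cardinality divisible by $\ell$, such that any two sets of $\mathcal T\cup\mathcal Q$ are nested or disjoint. Then there is a monic $P(\lambda)$ of degree $\ell$, with the pattern of $D_0$, that has the following property. If $P(\lambda)$ has a solvent, then some invariant subspace of $D_0$ satisfies \eqref{eq_tests} for all $T\in\mathcal T$ and $Q\in\mathcal Q$.
\end{lemma}

\begin{proof}
Add new simple eigenvalues so that the size $t$ of $D_0$ is a positive multiple of $\ell$. To each basis vector attach the list of those $T\in\mathcal T$ that omit it and those $Q\in\mathcal Q$ that contain it. Vectors with the same list form a \emph{cell}. By the hypotheses, each cell has cardinality divisible by $\ell$. The list can only grow along a chain. So, if the cells are ordered by the length of their lists, every initial union of cells is lower.

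A \emph{filler} consists of two bundles $(X,Y)$ and $(X',Y')$ of size $\ell(\ell-1)$, together with $\ell$ chains of length three at one new eigenvalue. Let $B_1,B_2,B_3$ be the sets of first, second and third vectors of the latter chains. A filler does not change the pattern. Attach $t$ fillers to each cell, and form the following classes, in this order:
\begin{itemize}
\item the sets $X'$ and $B_1\cup X$, for each filler;
\item each cell, joined with the sets $B_2$ of its $t$ fillers;
\item the sets $B_3\cup Y'$ and $Y$, for each filler.
\end{itemize}
For each class $K$, the number $|K|/\ell$ is an integer that bounds the geometric multiplicities in $K$. Theorem \ref{thm_inverse} and Lemma \ref{lem_classes} therefore provide a polynomial $P(\lambda)$.

Let $L$ correspond to a solvent, and consider one filler. By \eqref{eq_tests} and \eqref{eq_bundle}, we have $\Delta(X)\geq\nabla(Y)\geq0$, and so $\Delta(B_1)\leq0$. Likewise $\nabla(Y')\leq\Delta(X')\leq0$, and so $\nabla(B_3)\geq0$. Thus the component of $L$ in $\operatorname{span}(B_1\cup B_2\cup B_3)$ has at most one independent eigenvector, and has a nonzero projection on $B_3$. It is therefore a single chain of length three. It follows that
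$$
\Delta(B_1\cup B_2\cup X)\geq0\geq\nabla(B_2\cup B_3\cup Y').
$$

Given $T\in\mathcal T$, add to it the sets $B_1\cup B_2\cup X$ of all fillers attached to its cells. The result $\hat T$ is a lower union of classes, so $\Delta(T)\leq\Delta(\hat T)\leq0$. Adding the sets $B_2\cup B_3\cup Y'$ to $Q\in\mathcal Q$ gives $\nabla(Q)\geq0$ in the same way. The component of $L$ at the original eigenvalues of $D_0$ is the required subspace.
\end{proof}

\begin{remark}\label{rem_soft}
Let $T_1\subseteq\cdots\subseteq T_r$ be lower sets, where only $|T_r|$ is assumed divisible by $\ell$. Refine this sequence, starting from the empty set, so that it grows by one vector at a time, and put the members of cardinality divisible by $\ell$ in $\mathcal T$. Each $T_i$ is contained in such a member having fewer than $\ell$ additional vectors. Hence \eqref{eq_tests} implies
$$
\Delta(T_i)<\ell\ \text{ for all }i,\qquad\Delta(T_r)\leq0 .
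$$
For upper sets $Q_1\subseteq\cdots\subseteq Q_r$ with $\ell$ dividing $|Q_r|$, we use the largest such member contained in $Q_i$, and obtain $\nabla(Q_i)>-\ell$ and $\nabla(Q_r)\geq0$. In both cases we say that the sequence is \emph{imposed}.
\end{remark}

The second lemma turns \eqref{eq_tests} into inequalities between Weyr numbers. Fix an eigenvalue $\mu$ with Weyr numbers $g_j$, and a set $Z$ of positive integers. Let $T_Z$ consist of the first $|Z\cap[1,m]|$ vectors of each chain of length $m$ at $\mu$, and let $Q_Z$ consist of the last $|Z\cap[1,m]|$ vectors. Then $|T_Z|=|Q_Z|=\sum_{j\in Z}g_j$.

\begin{lemma}\label{lem_weyr}
Let $L$ be an invariant subspace with Weyr numbers $f_j$ at $\mu$, and put $\eps_j=\ell f_j-g_j$. Then
$$
\nabla(Q_Z)\leq\sum_{j\in Z}\eps_j\leq\Delta(T_Z).
$$
\end{lemma}

\begin{proof}
Let $s(k)=|Z\cap[1,k]|$ and $N=D-\mu I$. The space $N^{k-s(k)}\ker N^k$ is spanned by a lower set. In a chain of length $m$, this set has $s(k)$ vectors if $m\geq k$, and $\max(0,s(k)-k+m)$ vectors if $m<k$. In either case it has at most $s(m)$, so it is contained in $T_Z$.

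Hence $\operatorname{span}T_Z$ contains the first $s(k)$ vectors of each chain of length $k$ at $\mu$ in a Jordan basis of $L$. There are $\sum_{j\in Z}f_j$ such vectors, which gives the second inequality. The first follows by applying the second to the complement of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_res}]
Sufficiency is Theorem \ref{thm_main}. Suppose $\delta\geq\ell$. Take a Jordan matrix with the given pattern and no blocks of size less than three. For this, let the number of blocks of size $j$ at $\mu$ be congruent to $\rho(\mu,j)-\rho(\mu,j+1)$. We shall add bundles and choose families $\mathcal T$, $\mathcal Q$ as in Lemma \ref{lem_impose} for which no invariant subspace $L$ satisfies \eqref{eq_tests}.

\medskip
\emph{Case 1: $\delta_\mu\leq\ell/2$ for all $\mu$.} Carry out the following construction for each $\mu$ with $c:=\delta_\mu>0$. Let $Z^-$ be the set of $j\geq3$ for which the remainder of $g_j$ modulo $\ell$ lies in $[1,\ell/2]$, and let $Z^+$ be the set of those for which it exceeds $\ell/2$. Put
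$$
\alpha=\sum_{j\in Z^+}\|g_j\|,\qquad\beta=\sum_{j\in Z^-}\|g_j\|,\qquad Z^\pm_j=\{j\}\cup\{i\in Z^\pm:i>j\},
$$
so that $\alpha+\beta=c$. Let $m$ be the largest block size at $\mu$. As $j$ decreases from $m$ to $1$, the sets $T^j=T_{Z_j^+}$ and $Q^j=Q_{Z_j^-}$ increase. The sets $T^1$ and $Q^1$ are disjoint, because $Z^+$ and $Z^-$ are disjoint and omit $1$ and $2$.

Add four bundles $(X_i,Y_i)$ with
$$
|X_1|=c,\quad|X_2|=\ell-c,\quad|X_3|=\ell-\beta,\quad|X_4|\equiv c-g_1\pmod\ell .
$$
Put $X_1\cup X_2$ in $\mathcal T$. With $Y=Y_2\cup Y_3$, impose the two sequences
\begin{align*}
X_3&\subseteq X_3\cup T^m\subseteq\cdots\subseteq X_3\cup T^1\subseteq T^*:=X_3\cup T^1\cup X_4,\\
Y&\subseteq Y\cup Q^m\subseteq\cdots\subseteq Y\cup Q^1\subseteq Q^*:=Y\cup Q^1\cup Y_4 .
\end{align*}
This is allowed: $|T^1|\equiv g_1-\alpha$ and $|Q^1|\equiv g_1+\beta$, so $\ell$ divides $|T^*|$ and $|Q^*|$. Finally, the sets $Y_1$ of the different eigenvalues have $\delta\geq\ell$ vectors in all. Put a set $H$ of $\ell$ of these vectors in $\mathcal Q$. Any two of the chosen sets are nested or disjoint.

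Suppose that $L$ satisfies \eqref{eq_tests}. Since $\nabla(H)\geq0$, it contains a vector of $Y_1$, and hence one of $X_1$, for some $\mu$. Fix this $\mu$. As $\Delta(X_1\cup X_2)\leq0$, the subspace $L$ contains no vector of $X_2$ or $Y_2$.

We have $|Y|=2\ell-c-\beta\geq\ell$, so $\nabla(Y)>-\ell$ shows that $L$ contains a vector of $Y_3$. On the other hand, $\Delta(X_3)<\ell$ shows that it contains at most one vector of $X_3$. So it contains exactly one of each, and since $2c\leq\ell$,
$$
\Delta(X_3)=\beta,\qquad\nabla(Y)=c+\beta-\ell\leq-\alpha .
$$

We claim that $\eps_j\geq\|g_j\|$ for $j\in Z^+$ and $\eps_j\leq-\|g_j\|$ for $j\in Z^-$. We argue by downward induction on $j$. By Remark \ref{rem_soft}, Lemma \ref{lem_weyr} and the signs already known for larger indices,
$$
\beta+\eps_j\leq\Delta(X_3\cup T^j)<\ell,\qquad-\alpha+\eps_j\geq\nabla(Y\cup Q^j)>-\ell .
$$
If $j\in Z^-$, then $\eps_j\equiv-\|g_j\|\pmod\ell$ and $\eps_j<\ell-\beta\leq\ell-\|g_j\|$. If $j\in Z^+$, then $\eps_j\equiv\|g_j\|\pmod\ell$ and $\eps_j>\alpha-\ell\geq\|g_j\|-\ell$. The claim follows in both cases.

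Consequently
\begin{align*}
0&\geq\Delta(T^*)\geq\beta+(\eps_1+\alpha)+\Delta(X_4),\\
0&\leq\nabla(Q^*)\leq(c+\beta-\ell)+(\eps_1-\beta)+\nabla(Y_4).
\end{align*}
These inequalities give $\nabla(Y_4)\geq\Delta(X_4)+\ell$, which contradicts \eqref{eq_bundle}.

\medskip
It remains to treat $\ell=2$ when $\delta_\mu\geq2$ for some $\mu$. We work at that eigenvalue. Note that $\eps_j$ has the parity of $g_j$.

\medskip
\emph{Case 2: $g_i$ and $g_j$ are odd for some $4\leq i<j$.} Add a bundle $(X,Y)$ of size $0$ or $1$ such that $g_1+|X|$ is odd. Let $\mathcal T$ and $\mathcal Q$ consist of
\begin{align*}
&T_{\{i,j\}}\subseteq T_{\{1,j\}}\cup X\subseteq T_{\{1,i\}}\cup X,\\
&Q_{\{i,j\}}\subseteq Q_{\{1,j\}}\cup Y\subseteq Q_{\{1,i\}}\cup Y .
\end{align*}
All six sets have even cardinality, and the two rows are disjoint because $i\geq4$. By Lemma \ref{lem_weyr}, the first column gives $\eps_i+\eps_j=0$. The other columns give
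$$
\eps_1+\max(\eps_i,\eps_j)+\Delta(X)\leq0\leq\eps_1+\min(\eps_i,\eps_j)+\nabla(Y),
$$
so $\eps_i=\eps_j$ by \eqref{eq_bundle}. Hence $\eps_i=0$, although $\eps_i$ is odd.

\medskip
\emph{Case 3: among the Weyr numbers of index at least three, only $g_3$ and one $g_j$ with $j\geq4$ are odd.} Recall that $g_1=g_2=g_3$, so $\eps_1\geq\eps_2\geq\eps_3$. Let $m$ be the largest block size. Take the sets $T_{\{i\}}$ and $Q_{\{i\}}$ for $4\leq i\leq m$, $i\neq j$, together with
$$
T_{\{1,j\}},\qquad Q_{\{3,j\}},\qquad T_{\{1,\ldots,m\}},\qquad Q_{\{1,\ldots,m\}} .
$$
They have even cardinality, and any two are nested or disjoint. Lemma \ref{lem_weyr} gives $\eps_i=0$ for all these $i$, as well as
$$
\eps_1+\eps_j\leq0\leq\eps_3+\eps_j,\qquad\eps_1+\eps_2+\eps_3+\eps_j=0 .
$$
The inequalities force $\eps_1=\eps_2=\eps_3=-\eps_j$, and the equation then gives $\eps_j=0$. This is impossible, since $\eps_j$ is odd.
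\end{proof}

\section{Consequences for triangularization}\label{sec_triang}

A monic complex matrix polynomial is unimodularly equivalent to a monic triangular one of the same size and degree \cite{GLR,TZ}. Such a transformation need not preserve the existence of solvents.

\begin{example}
The polynomials
$$
\begin{bmatrix}\lambda&-1\\0&\lambda\end{bmatrix}\begin{bmatrix}\lambda&0\\-1&\lambda\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\lambda^2&-1\\0&\lambda^2\end{bmatrix}
$$
both have Smith form $\diag(1,\lambda^4)$, so $\delta=\ell=2$. The first has a solvent. The second, which is a triangular form of the first, has none.
\end{example}

Since $\delta$ depends only on the degree and the Smith form, Theorems \ref{thm_main} and \ref{thm_det} give the following answer to the existence part of the question raised in \cite{BBS}.

\begin{corollary}
Let $P(\lambda)$ be monic, with $n,\ell\geq2$. If $\delta(P)<\ell$, then $P(\lambda)$ and all monic polynomials equivalent to it, triangular or not, have solvents. If every eigenvalue of $P(\lambda)$ has geometric multiplicity one, the converse also holds.
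\end{corollary}

\section{Conclusion}

A regular matrix polynomial of degree $\ell$ with $\delta(P)<\ell$ has a solvent, and $\ell-\delta(P)$ linear factors can be split off. For monic polynomials, we have determined which determinants guarantee a solvent in every degree, and which parity patterns do so in degree two.

Two questions remain open. For $\ell\geq3$, we have not proved the converse in Theorem \ref{thm_res} for general patterns in which one eigenvalue contributes more than $\ell/2$. Also, the counterexamples in that theorem are padded with additional eigenvalues. They therefore do not classify the individual Smith forms of a fixed size that guarantee a solvent when some geometric multiplicity exceeds one.

\end{document}
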